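\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ts}{\theta_\star}
\newcommand{\Ts}{\Theta_\star}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hTh}{\widehat\Theta}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\ST}{\mathcal S}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Trace regression in the operator norm:\\ Linear sample complexity for convex and non-convex least squares}
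\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two standard estimators of a low-rank matrix from noisy linear measurements are the matrix Lasso and rank-constrained least squares. For a matrix of rank $r$ and dimension $d$, both are minimax optimal in the Frobenius norm once the number of Gaussian measurements is of order $rd$. The available guarantees in the operator norm need order $r^2d$ measurements. We prove that order $rd$ suffices for both estimators, with no logarithmic factor, no assumption on the singular values, and arbitrary noise independent of the design. For the matrix Lasso we also treat approximately low-rank matrices, find the sharp tuning threshold above which the rank is not overestimated, and obtain the optimal rate down to the phase transition for noiseless recovery. A guarantee that is uniform over all rank-$r$ matrices does require order $r^2d$ measurements. The upper bounds follow from one decoupling theorem, which holds for least squares with an arbitrary penalty and in every norm. Its proof uses neither convexity of the penalty nor stability of the minimizer. It rests on an exponential inequality for the derivative of a convex function along a rotation of Gaussian space.
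\end{abstract}

\section{Introduction}\label{sec:intro}

Trace regression is the problem of estimating a matrix $\Ts\in\R^{d_1\times d_2}$ of small rank $r$ from observations
\[
y_i=\ip{X_i,\Ts}+\xi_i,\qquad i=1,\dots,n,
\]
where the matrices $X_i$ are known and the $\xi_i$ are noise. Matrix sensing, multivariate regression and quantum state tomography all have this form. The benchmark model takes the entries of the $X_i$ to be independent standard Gaussians. Write $d=d_1+d_2$ and let $\sigma$ denote the noise level.

Two estimators are central to the subject. One is least squares with a nuclear norm penalty, called the matrix Lasso. The other is least squares under a rank constraint, which is the maximum likelihood estimator for Gaussian noise. Their Frobenius error is well understood. It is of the optimal order $\sigma\sqrt{rd/n}$ when $n\gtrsim rd$; see \cite{CP,NW,RT}.

A Frobenius bound does not say how the error is distributed among the singular directions. Individual singular values, the largest principal angle and the rank are governed by the operator norm, in which the minimax rate is $\sigma\sqrt{d/n}$. Here the theory is less complete. Xia \cite{Xia} proved that the matrix Lasso attains this rate, up to logarithms, when
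\[
n\gtrsim d\max\{r^2,\ r\log d\log n\}.
\]
Once $r\gg\sqrt d$, this asks for more measurements than the matrix has entries. The operator norm bounds for the convex estimator in matrix completion \cite{CCFMY} are also quadratic in the rank. This leaves open whether the two estimators are optimal in the operator norm when $rd\lesssim n\ll r^2d$.

We show that they are. The quadratic condition arises because the estimation error depends on the design, so that it is usually controlled by a bound that holds for all low-rank matrices at once. We prove that this dependence is much more limited. For every penalty, convex or not, it amounts to a scalar correction plus a sub-Gaussian vector of the size that one would see under independence. Nothing in this statement is specific to matrices, and we derive corresponding results for all norm penalties and for general constraint sets.

\paragraph{Organization of the paper:}
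The rest of this section gives the model and the results. Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:ideas} shows why uniform arguments fail and proves the decoupling theorem. Section~\ref{sec:proofs} derives the error bounds from it, and Section~\ref{sec:disc} lists what remains open.

\paragraph{Notation:}
We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values are denoted by $s_1\ge s_2\ge\cdots$. The soft-thresholding map $\ST_\lambda$ replaces each singular value $s$ by $(s-\lambda)_+$. Equivalently, $\Theta=\ST_\lambda(Y)$ if and only if $Y-\Theta\in\lambda\partial\|\Theta\|_*$. The sub-Gaussian norm of a random variable is $\|\cdot\|_{\psi_2}$, and $G$ denotes a standard Gaussian vector. For a norm $N$ with dual norm $N^\circ$, and for $t\ge1$, we put
\[
\ell_t(N):=\E N(G)+t\max_{\|x\|_2=1}N(x).
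\]
For the operator norm, $\ell_{\sqrt d}\le3\sqrt d$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\subsection{Problem formulation}

We work in the linear model
\begin{equation}\label{eq:model}
y=X\ts+\xi,\qquad \sigma:=\|\xi\|_2/\sqrt n,
\end{equation}
where $X\in\R^{n\times p}$ has independent $\mathcal N(0,1)$ entries and $\ts\in\R^p$ and $\xi\in\R^n$ are deterministic. Random noise independent of $X$ is covered by conditioning on it. Given a deterministic penalty $g:\R^p\to\R\cup\{+\infty\}$, not identically infinite, we consider any Borel measurable choice of
\begin{equation}\label{eq:pls}
\hth\in\argmin_{\theta\in\R^p}\ \frac1{2n}\|y-X\theta\|_2^2+g(\theta).
\end{equation}
Throughout the paper we use the abbreviations
\[
H:=\hth-\ts,\qquad \hS:=\frac{X^\top X}{n},\qquad W:=\frac{X^\top\xi}{n},\qquad M:=\frac{X^\top(y-X\hth)}{n}=W-\hS H.
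\]
The entries of $W$ are independent $\mathcal N(0,\sigma^2/n)$ variables.

In trace regression we identify $\R^p$ with $\R^{d_1\times d_2}$ and write $\Theta$ for $\theta$. The \emph{matrix Lasso} has $g=\lambda\|\cdot\|_*$ with $\lambda>0$. \emph{Rank-constrained least squares} has $g=0$ on matrices of rank at most $r$ and $g=+\infty$ elsewhere.

\subsection{Main results for trace regression}

Our first result does not assume that $\Ts$ has low rank. It is stated in terms of the effective rank
\[
r_\lambda:=1+\frac{\sigma^2}{\lambda^2}+\sum_j\min\Big\{1,\frac{s_j(\Ts)^2}{\lambda^2}\Big\}.
\]

\begin{theorem}[Matrix Lasso]\label{thm:lasso}
There is an absolute constant $C_0$ with the following property. Let $\Ts$ be any matrix and assume that $n\ge C_0r_\lambda d$. With probability at least $1-Ce^{-d}$, the matrix Lasso satisfies
\begin{equation}\label{eq:svt}
\hTh=\ST_{\lambda'}(\Ts+\Xi)\quad\text{for some $\lambda',\Xi$ with}\quad |\lambda'-\lambda|+\|\Xi\|\le C\lambda\sqrt{r_\lambda d/n}.
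\end{equation}
In particular,
\[
\|\hTh-\Ts\|\le2\lambda,\qquad \#\{j:s_j(\Ts)>2\lambda\}\le\rank\hTh\le\#\{j:s_j(\Ts)>\lambda/2\}.
\]
\end{theorem}

Let $[\Ts]_r$ be a best rank-$r$ approximation of $\Ts$, where $r\ge1$. The hypothesis of the theorem holds whenever
\[
n\ge4C_0rd\qquad\text{and}\qquad \lambda\ge\big(\sigma+\|\Ts-[\Ts]_r\|_F\big)\sqrt{2C_0d/n}.
\]
Choosing $\lambda$ of this order gives
\[
\|\hTh-\Ts\|\le C\big(\sigma+\|\Ts-[\Ts]_r\|_F\big)\sqrt{d/n}.
\]
If $\rank\Ts\le r$, then also $\rank\hTh\le r$. The error in the Schatten $q$-norm is then at most $Cr^{1/q}\sigma\sqrt{d/n}$ for all $1\le q\le\infty$. For Gaussian noise these are the minimax rates \cite{CP,Xia}.

The non-convex estimator has the same sample complexity.

\begin{theorem}[Rank-constrained least squares]\label{thm:rank}
Assume that $\rank\Ts\le r$ and $n\ge Crd$. With probability at least $1-Ce^{-d}$, the least squares estimator over matrices of rank at most $r$ satisfies
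\[
\|\hTh-\Ts\|\le C\sigma\sqrt{d/n}.
\]
Moreover, $\hTh$ is a best rank-$r$ approximation of $\Ts+W+E$ for a matrix $E$ with $\|E\|\le C\sqrt{rd/n}\cdot\sigma\sqrt{d/n}$.
\end{theorem}

Thus for $n\gg rd$ the regression problem reduces to denoising $\Ts+W$, up to a perturbation that is negligible compared with $\|W\|$. For the matrix Lasso, this reduction locates a sharp threshold at
\[
\lambda_c:=\sigma(\sqrt{d_1}+\sqrt{d_2})/\sqrt n.
\]

\begin{theorem}[Threshold for the rank]\label{thm:threshold}
Consider a sequence of problems with $\sigma>0$, $\rank\Ts=r\ge1$, $d\to\infty$ and $n/(rd)\to\infty$. Let $\hTh$ be the matrix Lasso with $\lambda=a\lambda_c$, where $a>0$ is fixed. The following hold with probability tending to one.
\begin{enumerate}
\item If $a>1$, then $\rank\hTh\le r$, and $\hTh=\ST_\lambda(\Ts+W+E)$ with $\|E\|\le C_a\lambda\sqrt{rd/n}$.
\item If $a<1$ and $r=o(\min\{d_1,d_2\})$, then $\rank\hTh>r$.
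\end{enumerate}
\end{theorem}

\subsection{Main results for general penalties}

All the results above come from one statement about \eqref{eq:pls}. Fix a deterministic point $\theta_0\in\R^p$, which we call the anchor, and assume that
\[
\nu^2:=\sigma^2+\|\ts-\theta_0\|_2^2>0.
\]
The simplest choice is $\theta_0=\ts$. Define
\begin{gather*}
\alpha(\theta):=\sigma^2+\ip{\ts-\theta_0,\ts-\theta},\qquad \beta(\theta):=\frac1n\ip{y-X\theta_0,y-X\theta},\\
\Psi(\theta):=\alpha(\theta)\,\frac{X^\top(y-X\theta)}n+\beta(\theta)\,(\theta-\ts).
\end{gather*}
For deterministic $\theta$ we have $\E\beta(\theta)=\alpha(\theta)$, and hence $\E\Psi(\theta)=0$. The next theorem says that $\Psi$ fluctuates at $\hth$ as it would at a deterministic point. For $R>0$ let
\[
\Omega_R:=\big\{\|y-X\theta_0\|_2\le2\nu\sqrt n,\quad \|\hth-\theta_0\|_2\le R,\quad \|X(\hth-\theta_0)\|_2\le R\sqrt n\big\}.
\]

\begin{theorem}[Decoupling]\label{thm:decouple}
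For all $n$ and $p$, every penalty $g$, every $R>0$ and every unit vector $w\in\R^p$,
\[
\big\|\mathbf 1_{\Omega_R}\,\ip{\Psi(\hth)-\Psi(\theta_0),w}\big\|_{\psi_2}\le\frac{C\nu R(\nu+R)}{\sqrt n}.
\]
Consequently, for every norm $N$ and $t\ge1$, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:decouple}
\mathbf 1_{\Omega_R}\,N\big(\Psi(\hth)-\Psi(\theta_0)\big)\le C\nu R(\nu+R)\,\frac{\ell_t(N)}{\sqrt n}.
\end{equation}
\end{theorem}

The theorem turns Euclidean error bounds, which enter through $\Omega_R$, into bounds in other norms. Since $g$ is arbitrary, it also applies to Gaussian rows with any invertible covariance, after a linear change of the parameter. We give two general consequences. For a norm $N$ and $\tau>0$, let
\[
D(\tau):=\E\dist^2\big(G,\tau\,\partial N(\ts)\big).
\]
The quantity $\inf_\tau D(\tau)$ is the standard estimate of the number of measurements needed for noiseless recovery by minimizing $N$ \cite{ALMT}.

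\begin{theorem}[Norm penalties]\label{thm:norm}
Let $\sigma>0$, $0<a\le\eta<1$ and $t\ge1$, and assume that $D(\tau)\le(1-\eta)^2n$. Let $g=\lambda N$ with $\lambda=a\sigma\tau/\sqrt n$. With probability at least $1-Ce^{-c\eta^2n}-4e^{-t^2}$,
\[
N^\circ(\hth-\ts)\le\frac{C}{(a\eta)^3}\cdot\frac{\sigma\,(\tau+\ell_t(N^\circ))}{\sqrt n}.
\]
\end{theorem}

For the nuclear norm and $1\le\rank\Ts<\min\{d_1,d_2\}$, the minimizer of $D$ lies in $(0,2\sqrt d]$; see Section~\ref{sec:normproof}. A suitably tuned matrix Lasso therefore has operator norm error $C_\eta\sigma\sqrt{d/n}$ as soon as $n\ge(1-\eta)^{-2}\min_\tau D(\tau)$. When $r,d_1,d_2$ grow proportionally, $\min_\tau D(\tau)$ is asymptotically the exact location of the noiseless phase transition \cite{ALMT}.

\begin{theorem}[Constraint sets]\label{thm:set}
Let $\hth$ be the least squares estimator over a closed set $K\ni\ts$ with more than one point. Let $N$ be a norm and $\Lambda\ge1$. Assume that for every $u\in\R^p$, every Euclidean nearest point $\theta\in K$ to $\ts+u$ satisfies $N(\theta-\ts)\le\Lambda N(u)$. Let $t\ge1$ and assume that
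\[
\delta:=\frac1{\sqrt n}\Big(t+\E\sup_{\theta\ne\theta'\in K}\frac{\ip{G,\theta-\theta'}}{\|\theta-\theta'\|_2}\Big)\le\frac c\Lambda.
\]
With probability at least $1-Ce^{-t^2}$, the estimator $\hth$ is a nearest point of $K$ to $\ts+W+E$ for some $E$, and
\[
N(\hth-\ts)\le C\Lambda\frac{\sigma\ell_t(N)}{\sqrt n},\qquad N(E)\le C\Lambda\delta\,\frac{\sigma\ell_t(N)}{\sqrt n}.
\]
\end{theorem}

Theorem~\ref{thm:rank} is a special case. Another is best subset selection, where $K$ consists of the $k$-sparse vectors, $N=\|\cdot\|_\infty$ and $\Lambda=2$. It has sup-norm error $C\sigma\sqrt{\log(ep)/n}$ once $n\ge Ck\log(ep/k)$.

\begin{remark}[Comparison with earlier work]\leavevmode
\begin{itemize}
\item \textbf{Operator norm bounds.} The closest statement is that of Xia \cite{Xia}, which needs $n\gtrsim r^2d$. It also covers sub-Gaussian designs and the Dantzig selector, which we do not. The dependence between estimator and design can be avoided by changing the estimator. The method of Koltchinskii, Lounici and Tsybakov \cite{KLT} becomes $\ST_\lambda(X^\top y/n)$ in our model, but its error scales with $\sigma+\|\Ts\|_F$ in place of $\sigma$. One can also correct a preliminary estimator on fresh samples. Neither device analyzes \eqref{eq:pls}.

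\item \textbf{Decoupling one direction at a time.} St\"oger and Zhu \cite{SZ} prove linear rank dependence for factorized gradient descent, for positive semidefinite targets of condition number $\kappa$, with $n\gtrsim\kappa^2rd$ and noise small compared with $s_r(\Ts)$. They apply $\hS-I$ to the error of each iterate, bound the result separately in each direction of a net, and take a union bound. We use this reduction to single directions, and we use their construction of a worst-case matrix in Proposition~\ref{prop:uniform}. Their one-direction estimate, like the leave-one-column-out analysis of the Lasso in \cite{JM}, compares the solution with an auxiliary solution that must be shown to be close to it. Theorem~\ref{thm:decouple} needs no such stability.

\item \textbf{Debiasing and exact asymptotics.} The ratio $\beta/\alpha$ plays the role of the degrees-of-freedom adjustment of Bellec and Zhang \cite{BZ}, who prove normal approximations in a fixed direction for convex penalties. Reductions of regression to denoising are also familiar from Gaussian comparison \cite{TOH,CMW} and message passing \cite{BMN}. Those characterizations of minimizers assume convexity, and we are not aware of an operator norm bound with growing rank derived from them.

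\item \textbf{The rank of the matrix Lasso.} Rank consistency is known in fixed dimension \cite{Bach} and for sufficiently small noise \cite{VPF}. McRae \cite{McRae} bounds the rank of the solution by a constant multiple of $r$ under the restricted isometry property.
\end{itemize}
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian processes}

We use three known results. The first is the tail form of Talagrand's majorizing measure theorem, applied to the unit ball of $N^\circ$. The second is the matrix deviation inequality. Both can be found in \cite{LMPV} and in \cite[Sections 8.6 and 9.1]{Ver}. For the operator norm, a net argument suffices for the first.

\begin{lemma}\label{lem:talagrand}
Let $Y$ be a random vector with $\|\ip{Y,w}\|_{\psi_2}\le L\|w\|_2$ for all $w$. For every norm $N$ and $t\ge1$, we have $N(Y)\le CL\,\ell_t(N)$ with probability at least $1-2e^{-t^2}$.
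\end{lemma}

\begin{lemma}\label{lem:deviation}
For every bounded $T\subset\R^p$ and $t\ge1$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{h\in T}\big|\|Xh\|_2-\sqrt n\|h\|_2\big|\le C\Big(\E\sup_{h\in T}|\ip{G,h}|+t\sup_{h\in T}\|h\|_2\Big).
\]
\end{lemma}

The third is Gordon's min-max inequality in the form of \cite{TOH}.

\begin{lemma}\label{lem:gordon}
Let $T_1\subset\R^p$ and $T_2\subset\R^n$ be compact, let $\psi$ be continuous on $T_1\times T_2$, and let $G\in\R^p$ and $G'\in\R^n$ be independent standard Gaussian vectors. For every $s\in\R$,
\[
\PP\Big(\min_{h\in T_1}\max_{u\in T_2}\ip{u,Xh}+\psi(h,u)<s\Big)\le2\,\PP\Big(\min_{h\in T_1}\max_{u\in T_2}\|h\|_2\ip{G',u}+\|u\|_2\ip{G,h}+\psi(h,u)\le s\Big).
\]
\end{lemma}

\subsection{Basic estimates for trace regression}

\begin{lemma}\label{lem:matrix}
Let $n\ge d$ and let $B$ be a fixed matrix. Put $v_0=\xi+XB$ and $\nu^2=\sigma^2+\|B\|_F^2$. With probability at least $1-Ce^{-d}$,
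\begin{gather}
\big|\|X\Delta\|_2/\sqrt n-\|\Delta\|_F\big|\le C\sqrt{d/n}\,\|\Delta\|_*\qquad\text{for all }\Delta,\label{eq:rsc}\\
\|X^\top v_0/n-B\|\le C\nu\sqrt{d/n},\qquad \big|\|v_0\|_2^2/n-\nu^2\big|\le C\nu^2\sqrt{d/n}.\label{eq:fixed}
\end{gather}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:rsc} is Lemma~\ref{lem:deviation} for the nuclear norm ball with $t=\sqrt d$. Next, $X^\top v_0/n-B=W+(\hS-I)B$, and $\|W\|\le C\sigma\sqrt{d/n}$ by Lemma~\ref{lem:talagrand}. For fixed unit vectors $x,x'$, the variable $\ip{(\hS-I)B,xx'^\top}$ is an average of $n$ independent centered variables of sub-exponential norm at most $C\|B\|_F$. Bernstein's inequality and a union bound over two $1/4$-nets, which have at most $9^d$ pairs, give $\|(\hS-I)B\|\le C\|B\|_F\sqrt{d/n}$. The last claim follows from Gaussian and chi-square tail bounds, since
\[
\|v_0\|_2^2/n-\nu^2=2\ip{W,B}+\big(\|XB\|_2^2/n-\|B\|_F^2\big).\qedhere
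\]
\end{proof}

Let the columns of $U$ and $V$ be the first $k$ left and right singular vectors of $\Ts$, and define $\Pi_k\Delta:=(I-UU^\top)\Delta(I-VV^\top)$. This is an orthogonal projection, and $\Delta-\Pi_k\Delta$ has rank at most $2k$. Hence
\begin{equation}\label{eq:split}
\|\Delta-\Pi_k\Delta\|_*\le\sqrt{2k}\,\|\Delta\|_F.
\end{equation}
The next lemma is the usual decomposability argument \cite{NW}, centered at $\ST_\lambda(\Ts)$. It is deterministic.

\begin{lemma}\label{lem:basic}
Let $\hTh$ be the matrix Lasso. Put $\Theta_0=\ST_\lambda(\Ts)$, $B=\Ts-\Theta_0$, $\Delta=\hTh-\Theta_0$ and $k=\#\{j:s_j(\Ts)>\lambda/2\}$. Then
\[
\frac{\|X\Delta\|_2^2}{2n}+\frac\lambda2\|\Pi_k\Delta\|_*\le\Big\langle\frac{X^\top(y-X\Theta_0)}n-B,\ \Delta\Big\rangle.
\]
\end{lemma}

\begin{proof}
Compare the objective at $\hTh$ and at $\Theta_0$, and use $\ip{B,\Theta_0}=\lambda\|\Theta_0\|_*$. This gives the claimed inequality with $\lambda\|\hTh\|_*-\ip{B,\hTh}$ in place of $\frac\lambda2\|\Pi_k\Delta\|_*$. Choose $Q=\Pi_kQ$ with $\|Q\|\le1$ and $\ip{Q,\hTh}=\|\Pi_k\hTh\|_*$. The matrix $B$ has the same singular vectors as $\Ts$, with $\|B\|\le\lambda$ and $\|\Pi_kB\|\le\lambda/2$. Thus $\|B+\lambda Q/2\|\le\lambda$, and so $\lambda\|\hTh\|_*-\ip{B,\hTh}\ge\frac\lambda2\|\Pi_k\hTh\|_*$. Finally, $\Pi_k\hTh=\Pi_k\Delta$.
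\end{proof}

\section{Proof ideas and the decoupling theorem}\label{sec:ideas}

\subsection{Why uniform arguments need quadratically many samples}

By the definition of $M$,
\begin{equation}\label{eq:error}
H=W-M-(\hS-I)H.
\end{equation}
For the matrix Lasso, optimality gives $\|M\|\le\lambda$, and $\|W\|$ is of order $\sigma\sqrt{d/n}$. The difficulty is the deviation term $(\hS-I)H$. If $H$ were independent of $X$, its operator norm would be of order $\sqrt{d/n}\,\|H\|_F$ by \eqref{eq:fixed}. A bound over all matrices of rank $O(r)$ loses a factor $\sqrt r$, and St\"oger and Zhu \cite[Theorem 3.1]{SZ} showed that this loss is real. Their choice of a bad matrix can be made to affect the estimator itself.

\begin{proposition}\label{prop:uniform}
Let $d_1=d_2\ge16r$, $n\ge Crd$, $\xi=0$ and $\lambda>0$. With probability at least $1-Ce^{-cd}$ there is a rank-$r$ matrix $\Ts$, depending on $X$, for which every matrix Lasso solution satisfies
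\[
\|\hTh-\Ts\|\ge\lambda\big(c\sqrt{r^2d/n}-1\big).
\]
\end{proposition}

\begin{proof}
Let $w$ be the matrix with a one in position $(1,1)$ and zeros elsewhere, and put $\Gamma=(\hS-I)w$. By \eqref{eq:fixed}, $\|\Gamma\|\le C\sqrt{d/n}$. Given $Xw$, the entries of $\Gamma$ in rows $2,\dots,d_1$ and columns $1,\dots,r$ are independent $\mathcal N(0,\|Xw\|_2^2/n^2)$ variables. A standard Gaussian matrix of this size has smallest singular value at least $\sqrt{d_1-1}-\sqrt r-t$ with probability $1-e^{-t^2/2}$. Taking $t=\sqrt{d_1}/4$ gives $s_r(\Gamma)\ge c\sqrt{d/n}$ with the required probability.

Let $S$ be obtained from $\Gamma$ by setting its first $r$ singular values to one and the others to zero. Then $\ip{\Gamma,S}\ge cr\sqrt{d/n}$. Take $\Ts=2\lambda S$, so that $\Theta_0=B=\lambda S$ and $k=r$ in Lemma~\ref{lem:basic}.

Put $\delta=\sqrt{rd/n}$ and $N(\Delta)=\|\Delta\|_F+\|\Delta\|_*/\sqrt r$. By \eqref{eq:rsc} and polarization,
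\[
|\ip{(\hS-I)\Delta_1,\Delta_2}|\le C\delta N(\Delta_1)N(\Delta_2)\qquad\text{for all }\Delta_1,\Delta_2.
\]
Since $N(S)=2\sqrt r$, Lemma~\ref{lem:basic} and \eqref{eq:split} show that $\Delta=\hTh-\lambda S$ obeys
\[
\frac{\|X\Delta\|_2^2}{2n}+\frac\lambda2\|\Pi_r\Delta\|_*\le C\delta\lambda\big(\sqrt r\|\Delta\|_F+\|\Pi_r\Delta\|_*\big).
\]
For small $\delta$ this gives $\|\Delta\|_*\le C\sqrt r\|\Delta\|_F$. Then \eqref{eq:rsc} gives $\|\Delta\|_F\le C\delta\lambda\sqrt r$, and hence $\|\Delta\|_*\le C\delta\lambda r$. As $H=\Delta-\lambda S$ and $W=0$, identity \eqref{eq:error} yields
\[
\|H\|\ge\ip{w,H}=-\ip{w,M}+\lambda\ip{\Gamma,S}-\ip{\Gamma,\Delta}\ge-\lambda+(c-C\delta)\lambda r\sqrt{d/n}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:lasso} therefore cannot follow from a high-probability property of $X$ alone, such as the restricted isometry property. The proof has to use that $\ts$ and $g$ are fixed before $X$ is drawn.

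\subsection{Rotations of Gaussian space}

To see the idea, suppose that $\xi$ is standard Gaussian, and fix a unit vector $w$. Rotating the pair $(Xw,\xi)$ by an angle leaves the distribution of the data unchanged. Let $v=y-X\hth$. At a point of differentiability, the derivative of the optimal value of \eqref{eq:pls} with respect to the angle is
\[
\frac1n\big(\ip{Xw,v}+\ip{w,H}\ip{\xi,v}\big),
\]
which is essentially $\ip{\Psi(\hth),w}$. The optimal value is a minimum of smooth functions of the data, so locally it is concave up to a quadratic term, whatever the penalty. That quadratic term can be chosen rotation invariant. It is then enough to show that the derivative of a convex function along a rotation is sub-Gaussian.

\begin{lemma}\label{lem:convex}
Let $\Omega\subset\R^m$ be a Borel set and $u:\Omega\to\R^m$ a bounded Borel map. Assume that there is a function $\Phi:\Omega\to\R$ with
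\[
\Phi(x')\ge\Phi(x)+\ip{u(x),x'-x}\qquad\text{for all }x,x'\in\Omega.
\]
Then, for every skew-symmetric matrix $A$,
\[
\E\Big[\mathbf 1_\Omega(G)\exp\Big(\ip{G,Au(G)}-\tfrac12\|Au(G)\|_2^2\Big)\Big]\le1.
\]
\end{lemma}

The proof uses the change of variables formula for a nonlinear shift of Gaussian measure, a classical device; see \cite{UZ}. Convexity and skew-symmetry together make the shift injective and give it a Jacobian determinant of at least one.

\begin{proof}
We may assume that $\Omega$ is nonempty. The function
\[
\bar\Phi(x'):=\sup_{x\in\Omega}\ \Phi(x)+\ip{u(x),x'-x}
\]
agrees with $\Phi$ on $\Omega$ and is a supremum of uniformly Lipschitz affine functions. It is therefore finite, convex and Lipschitz. Since $u(x)\in\partial\bar\Phi(x)$, we have $u=\nabla\bar\Phi$ almost everywhere on $\Omega$.

Let $\Phi_k$ be the convolution of $\bar\Phi$ with a standard mollifier of width $1/k$, plus $\|x\|_2^2/(2k)$. Then $\Phi_k$ is smooth and strongly convex, and $\nabla\Phi_k\to\nabla\bar\Phi$ almost everywhere. Consider the map $T(x)=x-A\nabla\Phi_k(x)$.

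If $T(x)=T(x')$, then $x-x'=A(\nabla\Phi_k(x)-\nabla\Phi_k(x'))$. By skew-symmetry,
\[
\ip{x-x',\nabla\Phi_k(x)-\nabla\Phi_k(x')}=0,
\]
and strong convexity forces $x=x'$. So $T$ is injective. With $J=\nabla^2\Phi_k(x)\succ0$, its Jacobian determinant is
\[
\det(I-AJ)=\det(I-J^{1/2}AJ^{1/2})\ge1,
\]
because the nonzero eigenvalues of the skew-symmetric matrix $J^{1/2}AJ^{1/2}$ come in purely imaginary conjugate pairs. Writing $\gamma$ for the standard Gaussian density, we obtain
\[
1\ge\int_{T(\R^m)}\gamma\ge\int\gamma(T(x))\,dx=\E\exp\Big(\ip{G,A\nabla\Phi_k(G)}-\tfrac12\|A\nabla\Phi_k(G)\|_2^2\Big).
\]
Fatou's lemma completes the proof.
\end{proof}

\begin{corollary}\label{cor:semi}
Let $\Omega\subset\R^m$ and $q:\Omega\to\R^m$ be Borel, let $F:\Omega\to\R$, and let $\kappa,L>0$. Assume that for all $x,x'\in\Omega$,
\[
F(x')\le F(x)+\ip{q(x),x'-x}+\frac\kappa2\|x'-x\|_2^2,\qquad \|q(x)\|_2+\kappa\|x\|_2\le L.
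\]
Then, for every skew-symmetric $A$ and $t>0$,
\[
\PP\big(G\in\Omega,\ |\ip{q(G),AG}|>tL\|A\|\big)\le2e^{-t^2/2}.
\]
\end{corollary}

\begin{proof}
The pair $\Phi(x)=\frac\kappa2\|x\|_2^2-F(x)$ and $u(x)=\kappa x-q(x)$ satisfies the assumptions of Lemma~\ref{lem:convex}. Moreover $\|u\|_2\le L$ and $\ip{x,Au(x)}=\ip{q(x),Ax}$. Applying the lemma to $sA$ gives $\E[\mathbf 1_\Omega e^{s\ip{q(G),AG}}]\le e^{s^2L^2\|A\|^2/2}$ for all real $s$. Now use Markov's inequality.
\end{proof}

The set $\Omega$ need not be convex, and $q$ need not be continuous. This allows $\Omega$ to be an event defined through the estimator, and it allows the estimator to jump.

\subsection{Proof of Theorem~\ref{thm:decouple}}

Divide $\xi,\ts,\theta_0,\hth$ and $R$ by $\nu$, and replace $g$ by $\nu^{-2}g(\nu\,\cdot)$. This divides $\Psi$ by $\nu^3$, so we may assume that $\nu=1$. Fix a unit vector $w$ and write
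\[
b=\ts-\theta_0,\quad \Delta=\hth-\theta_0,\quad z=Xw,\quad v_0=\xi+Xb,\quad v=v_0-X\Delta,\quad U=R(1+R)\sqrt n.
\]
Then $\sigma^2+\|b\|_2^2=1$. Expanding the definition of $\Psi$, we find that $Z:=n\ip{\Psi(\hth)-\Psi(\theta_0),w}$ equals
\begin{equation}\label{eq:Z}
Z=-\ip{z,X\Delta}-\ip{b,\Delta}\ip{z,v}+\ip{w,\Delta}\ip{v_0,v}+\ip{w,b}\ip{v_0,X\Delta}.
\end{equation}
We must show that $\|\mathbf 1_{\Omega_R}Z\|_{\psi_2}\le CU$. On $\Omega_R$ we have $\|v\|_2\le(2+R)\sqrt n$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:crude}
|Z|\le3U(\|z\|_2+2\sqrt n).
\end{equation}
This settles the case $n<16$, so assume that $n\ge16$.

\paragraph{Step 1: Randomizing the direction of the noise.}
Let $e\in\R^n$ be a standard Gaussian vector independent of $X$. Put $\bar e=e/\|e\|_2$ and $\xi(e)=\sigma\sqrt n\,\bar e$. Choose an orthogonal matrix $O(e)$, Borel in $e$, with $O(e)\xi=\xi(e)$. Then $O(e)X$ is a standard Gaussian matrix independent of $e$. Replacing $(X,\xi)$ by $(O(e)X,\xi(e))$ changes neither the objective in \eqref{eq:pls}, nor $\Omega_R$, nor $Z$. We make this replacement and keep the notation $X,\xi$.

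Now $\hth$ is a Borel function of the Gaussian pair $(X,e)$. Since $\Omega_R$ and $Z$ are functions of the original design, they are jointly independent of $e$. The event
\[
\mathcal E:=\{|\|e\|_2-\sqrt n|\le2\}
\]
has probability at least $1/2$, because $\E(\|e\|_2-\sqrt n)^2\le\E(\|e\|_2^2-n)^2/n=2$.

We need a Taylor bound for $\xi(\cdot)$. Put $s=\sqrt n/\|e\|_2$ and $Q=I-\bar e\bar e^\top$. On $\mathcal E$ we have $s\le2$ and $|s-1|\le4/\sqrt n$. We claim that on $\mathcal E$, for every $e'=e+a\ne0$,
\begin{equation}\label{eq:taylor}
\|\xi(e')-\xi(e)\|_2\le4\|a\|_2,\qquad \|\xi(e')-\xi(e)-\sigma sQa\|_2\le16\|a\|_2^2/\sqrt n.
\end{equation}
Let $\rho=\|a\|_2/\|e\|_2$. The triangle inequality gives $\|\bar e'-\bar e\|_2\le2\rho$, which proves the first bound. The component of $\bar e'-\bar e-Qa/\|e\|_2$ along $\bar e$ has length $\frac12\|\bar e'-\bar e\|_2^2\le2\rho^2$. Its orthogonal component is $(1-\|e'\|_2/\|e\|_2)\,Q(\bar e'-\bar e)$, of length at most $2\rho^2$. This proves the second bound.

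\paragraph{Step 2: An upper expansion of the optimal value.}
Let $P$ be the orthogonal projection onto the span of $w$ and $b$, and condition on $X(I-P)$. The remaining variable $x=(XP,e)$ is a standard Gaussian vector in the Euclidean space
\[
\mathcal V=\{(Y,a)\in\R^{n\times p}\times\R^n:\ Y=YP\},\qquad \|(Y,a)\|_2^2=\|Y\|_F^2+\|a\|_2^2.
\]
Let $\Omega\subset\mathcal V$ be the set on which $\Omega_R$, $\mathcal E$ and $\|XP\|_F\le3\sqrt n$ all hold. On this set $\|x\|_2\le5\sqrt n$. The vector $\Delta=\Delta(x)$ minimizes over $h\in\R^p$ the function
\[
f_h(x):=-\ip{\xi(e)+Xb,Xh}+\tfrac12\|Xh\|_2^2+n\,g(\theta_0+h).
\]
Let $F(x)$ be the minimum, which is finite. Take $x$ and $x'=x+(Y,a)$ in $\Omega$, and put $\zeta=\xi(e+a)-\xi(e)$. Using $\Delta=\Delta(x)$ as a competitor at $x'$, we obtain
\begin{align*}
F(x')-F(x)&\le f_\Delta(x')-f_\Delta(x)\\
&=-\ip{v,Y\Delta}-\ip{X\Delta,Yb+\zeta}-\ip{\zeta+Yb,Y\Delta}+\tfrac12\|Y\Delta\|_2^2.
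\end{align*}
The penalty has cancelled. Define $q(x)\in\mathcal V$ by
\[
\ip{q(x),(Y,a)}=-\ip{v,Y\Delta}-\ip{X\Delta,Yb+\sigma sQa}.
\]
Then $\|q(x)\|_2\le(2+R)R\sqrt n+3R\sqrt n\le5U$. By \eqref{eq:taylor},
\begin{align*}
F(x')-F(x)-\ip{q(x),x'-x}&\le16R\|a\|_2^2+(4\|a\|_2+\|Y\|_F)R\|Y\|_F+\tfrac12R^2\|Y\|_F^2\\
&\le18R(1+R)\|x'-x\|_2^2.
\end{align*}
So Corollary~\ref{cor:semi} applies with $\kappa=36R(1+R)$ and $L=185U$.

\paragraph{Step 3: The rotation.}
Put $\tilde v_0=\sigma e+Xb$ and define
\[
Ax:=\big(zb^\top-\tilde v_0w^\top,\ \sigma z\big).
\]
Both $z$ and $\tilde v_0$ are linear in $x$, so $A$ is a linear map on $\mathcal V$. It is skew-symmetric, because
\[
\ip{x,Ax}=\ip{Xb,z}-\ip{z,\tilde v_0}+\sigma\ip{e,z}=0.
\]
Since $(b,\sigma)$ and $w$ are unit vectors, $\|Ax\|_2\le\|z\|_2+\|\tilde v_0\|_2\le2\|x\|_2$. Corollary~\ref{cor:semi} gives, conditionally on $X(I-P)$ and hence unconditionally,
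\begin{equation}\label{eq:qtail}
\PP\big(x\in\Omega,\ |\ip{q(x),Ax}|>370Ut\big)\le2e^{-t^2/2}.
\end{equation}
By the definitions of $q$ and $A$,
\[
\ip{q(x),Ax}=-\ip{b,\Delta}\ip{z,v}+\ip{w,\Delta}\ip{\tilde v_0,v}-\|b\|_2^2\ip{z,X\Delta}+\ip{w,b}\ip{\tilde v_0,X\Delta}-\sigma^2s\ip{Qz,X\Delta}.
\]
Subtracting this from \eqref{eq:Z} leaves
\[
Z-\ip{q(x),Ax}=\big\langle v_0-\tilde v_0,\ \ip{w,\Delta}v+\ip{w,b}X\Delta\big\rangle+\sigma^2\ip{(sQ-I)z,X\Delta}.
\]
On $\Omega$ we have $\|v_0-\tilde v_0\|_2=\sigma|\sqrt n-\|e\|_2|\le2$, so the first term is at most $6U$ in absolute value. Also
\[
\|(sQ-I)z\|_2\le|s-1|\,\|z\|_2+|\ip{\bar e,z}|\le12+|\ip{\bar e,z}|.
\]
Therefore
\begin{equation}\label{eq:remainder}
|Z-\ip{q(x),Ax}|\le U\big(18+|\ip{\bar e,z}|\big)\quad\text{on }\Omega,\qquad\text{where }\ip{\bar e,z}\sim\mathcal N(0,1).
\end{equation}

\paragraph{Step 4: Conclusion.}
If $\Omega_R$ holds and $\|XP\|_F>3\sqrt n$, then \eqref{eq:crude} gives
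\[
|Z|\le5U\|XP\|_F\le10U\big(\|XP\|_F-\sqrt{2n}\big).
\]
By Gaussian concentration, the right side exceeds $10Ut$ with probability at most $e^{-t^2/2}$. Together with \eqref{eq:qtail} and \eqref{eq:remainder}, this shows that for all $t>0$,
\[
\PP\big(\mathcal E\cap\Omega_R\cap\{|Z|>400U(1+t)\}\big)\le5e^{-t^2/2}.
\]
By the independence noted in Step 1, removing $\mathcal E$ at most doubles the probability. Hence $\|\mathbf 1_{\Omega_R}Z\|_{\psi_2}\le CU$. Inequality \eqref{eq:decouple} follows from Lemma~\ref{lem:talagrand}.\qed

\subsection{The deviation term}

Take $\theta_0=\ts$ and $\sigma>0$. Then $\nu=\sigma$, and $\Omega_R$ is the event that $\|H\|_2\le R$ and $\|XH\|_2\le R\sqrt n$. Moreover $\alpha(\hth)=\sigma^2$, $\beta(\hth)=\sigma^2-\ip{W,H}$ and $\Psi(\ts)=\sigma^2W$. Consequently,
\[
\Psi(\hth)-\Psi(\ts)=-\sigma^2(\hS-I)H-\ip{W,H}H.
\]
On $\Omega_R$ we have $|\ip{W,H}|=|\ip{\xi,XH}|/n\le\sigma R$. Theorem~\ref{thm:decouple} thus gives the estimate that was missing in \eqref{eq:error}.

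\begin{corollary}\label{cor:dev}
Let $\theta_0=\ts$, $0<R\le\sigma$ and $t\ge1$, and let $N$ be a norm. Outside an event of probability $2e^{-t^2}$, the event $\Omega_R$ implies
\[
N\big((\hS-I)H\big)\le\frac R\sigma N(H)+CR\frac{\ell_t(N)}{\sqrt n}.
\]
\end{corollary}

\section{Proofs of the error bounds}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lasso}}

We use the notation of Lemma~\ref{lem:basic} and take $\Theta_0=\ST_\lambda(\Ts)$ as the anchor. The singular values of $B$ are $\min\{s_j(\Ts),\lambda\}$. Hence
\[
\nu^2=\lambda^2(r_\lambda-1),\qquad k\le4\nu^2/\lambda^2\le4r_\lambda.
\]
If $\nu=0$, then $\Ts=\hTh=0$ and there is nothing to prove. Otherwise put $\delta=\sqrt{r_\lambda d/n}$, which is as small as we wish if $C_0$ is large. Note that $\sqrt{d/n}\le\delta$ and $\nu\sqrt{d/n}\le\delta\lambda$. We work on the event of Lemma~\ref{lem:matrix}, where $v_0=y-X\Theta_0$. There $W_0:=X^\top v_0/n-B$ satisfies $\|W_0\|\le C\delta\lambda\le\lambda/4$.

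We first bound the Frobenius distance to the anchor. By Lemma~\ref{lem:basic} and \eqref{eq:split},
\[
\frac{\|X\Delta\|_2^2}{2n}+\frac\lambda4\|\Pi_k\Delta\|_*\le\sqrt{2k}\,\|W_0\|\,\|\Delta\|_F.
\]
In particular $\|\Delta\|_*\le2\sqrt{2k}\|\Delta\|_F$, so \eqref{eq:rsc} gives $\frac12\|\Delta\|_F\le\|X\Delta\|_2/\sqrt n\le2\|\Delta\|_F$. It follows that
\[
\|\Delta\|_F\le8\sqrt{2k}\,\|W_0\|\le C\delta\nu.
\]
Together with \eqref{eq:fixed}, this shows that $\Omega_R$ holds for $R=C\delta\nu\le\nu$.

Next, $\Psi(\Theta_0)=\nu^2W_0+(\nu^2-\|v_0\|_2^2/n)B$ has operator norm at most $C\nu^2\delta\lambda$, by \eqref{eq:fixed} and $\|B\|\le\lambda$. Apply Theorem~\ref{thm:decouple} with the operator norm and $t=\sqrt d$. Outside a further event of probability $2e^{-d}$,
\[
\|\Psi(\hTh)\|\le C\nu^2\delta\lambda+C\nu^2R\sqrt{d/n}\le C\nu^2\delta\lambda.
\]
The scalars
\[
\alpha:=\alpha(\hTh)=\nu^2-\ip{B,\Delta},\qquad \beta:=\beta(\hTh)=\frac{\|v_0\|_2^2-\ip{v_0,X\Delta}}n
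\]
both lie within $C\delta\nu^2$ of $\nu^2$, and in particular are positive. Put $\Xi=\Psi(\hTh)/\beta$ and $\lambda'=\lambda\alpha/\beta$. Optimality of $\hTh$ means that $M\in\lambda\partial\|\hTh\|_*$. Since $\Psi(\hTh)=\alpha M+\beta H$, we obtain
\[
\Ts+\Xi-\hTh=\frac\alpha\beta M\in\lambda'\partial\|\hTh\|_*.
\]
This proves \eqref{eq:svt}.

For large $C_0$ we have $|\lambda'-\lambda|+\|\Xi\|\le\lambda/2$. Then $\|\hTh-\Ts\|\le\lambda'+\|\Xi\|\le2\lambda$. The bounds on the rank follow from $s_j(\hTh)=(s_j(\Ts+\Xi)-\lambda')_+$ and Weyl's inequality.\qed

\subsection{Proofs of Theorems~\ref{thm:set} and~\ref{thm:rank}}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Write $\omega=\sigma\ell_t(N)/\sqrt n$. By Lemmas~\ref{lem:talagrand} and~\ref{lem:deviation} and Gaussian concentration, with probability at least $1-Ce^{-t^2}$ we have $N(W)\le C\omega$ and, for all $h\in K-K$,
\[
\tfrac12\|h\|_2^2\le\frac{\|Xh\|_2^2}n\le\frac{\|h\|_2^2}\mu,\qquad \ip{W,h}\le C\sigma\delta\|h\|_2,\qquad\text{where }\mu=\frac1{1+C\delta}.
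\]
Comparing $\hth$ with $\ts$ gives $\|XH\|_2^2/(2n)\le\ip{W,H}$. If $\sigma=0$, then $H=W=0$ and we may take $E=0$. Otherwise $\Omega_R$ holds with anchor $\ts$ and $R=C\delta\sigma\le\sigma$. By Corollary~\ref{cor:dev}, we may also assume that
\[
N\big((\hS-I)H\big)\le C\delta\,(N(H)+\omega).
\]
For every $\theta\in K$, optimality of $\hth$ gives
\[
0\le-\ip{M,\theta-\hth}+\frac{\|X(\theta-\hth)\|_2^2}{2n}\le\frac1{2\mu}\Big(\|\theta-\hth-\mu M\|_2^2-\|\mu M\|_2^2\Big).
\]
Thus $\hth$ is a nearest point of $K$ to
\[
\hth+\mu M=\ts+W+E,\qquad E:=(1-\mu)(H-W)-\mu(\hS-I)H.
\]
We have $N(E)\le C\delta(N(H)+\omega)$. The assumption on $K$ now gives
\[
N(H)\le\Lambda N(W+E)\le C\Lambda\omega+C\Lambda\delta N(H).
\]
If $c$ is small, the last term is at most $N(H)/2$. Both claimed bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $K$ be the set of matrices of rank at most $r$, let $N$ be the operator norm, and take $t=\sqrt d$. Elements of $K-K$ have rank at most $2r$, so $\delta\le3\sqrt{rd/n}$. A nearest point $\Theta\in K$ to $Y=\Ts+u$ is a truncated singular value decomposition of $Y$. Hence $\|Y-\Theta\|=s_{r+1}(Y)\le\|u\|$, and $\|\Theta-\Ts\|\le2\|u\|$. Apply Theorem~\ref{thm:set} with $\Lambda=2$.
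\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Put $\delta=\sqrt{rd/n}$, which tends to zero. All statements below hold outside events of vanishing probability. By Gaussian concentration, $\|W\|\le(1+o(1))\lambda_c$. Comparing $\hTh$ with $\Ts$ gives
\begin{equation}\label{eq:compare}
\frac{\|XH\|_2^2}{2n}\le\|W\|\,\|H\|_*+\lambda\big(\|\Ts\|_*-\|\hTh\|_*\big)\le(\|W\|+\lambda)\|H\|_*.
\end{equation}
If $a>1$, combine the first inequality with $\|\hTh\|_*\ge\|\Ts\|_*+\|\Pi_rH\|_*-\|H-\Pi_rH\|_*$ and \eqref{eq:split}. This gives $(\lambda-\|W\|)\|\Pi_rH\|_*\le(\lambda+\|W\|)\sqrt{2r}\|H\|_F$, and hence
\begin{equation}\label{eq:cone}
\|H\|_*\le C_a\sqrt r\,\|H\|_F.
\end{equation}
If $a<1$, we restrict attention to the event $\rank\hTh\le r$, on which \eqref{eq:cone} holds trivially.

In both cases \eqref{eq:rsc}, \eqref{eq:compare} and \eqref{eq:cone} imply $\Omega_R$ with anchor $\Ts$ and $R=C_a\delta\sigma$. By Corollary~\ref{cor:dev}, the matrix $E:=-(\hS-I)H$ satisfies $\|E\|\le C_a\delta(\|H\|+\lambda)$. By \eqref{eq:error}, $\|H\|\le\|W\|+\lambda+\|E\|$. Therefore $\|E\|\le C_a\delta\lambda=o(\lambda_c)$. Since $M\in\lambda\partial\|\hTh\|_*$,
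\[
\hTh=\ST_\lambda(\hTh+M)=\ST_\lambda(\Ts+W+E).
\]

If $a>1$, then $s_{r+1}(\Ts+W+E)\le\|W\|+\|E\|<\lambda$, which proves the first part.

Now let $a<1$ and $r=o(\min\{d_1,d_2\})$. We claim that $s_{2r+1}(W)\ge(1-o(1))\lambda_c$. By passing to subsequences and transposing, we may assume that $d_1/d_2$ converges to a limit in $[0,1]$. If the limit is positive, the claim follows from the Marchenko--Pastur law. If it is zero, it follows from the bound on the smallest singular value used in Proposition~\ref{prop:uniform}. Weyl's inequality now gives
\[
s_{r+1}(\Ts+W+E)\ge s_{2r+1}(W)-\|E\|>\lambda,
\]
which contradicts $\rank\hTh\le r$. That event therefore has vanishing probability.\qed

\subsection{Proof of Theorem~\ref{thm:norm}}\label{sec:normproof}

Near the phase transition the Euclidean error can be larger than $\sigma$. We therefore need a separate lower bound on $\beta(\hth)$. Both this and the Euclidean bound come from Gordon's inequality, which we apply as in \cite{TOH}.

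Let $\mathcal C=\tau\partial N(\ts)$. In Lemma~\ref{lem:gordon}, take for $T_1$ the unit ball, for $T_2$ the unit sphere, and
\[
\psi(h,u)=-\sqrt{1-\|h\|_2^2}\,\ip{u,\xi}/\sigma+\max_{z\in\mathcal C}\ip{z,h}.
\]
Split $G'=G'_\parallel+G'_\perp$ along and orthogonally to $\xi$. The min-max on the right side of the lemma equals
\[
\min_{\|h\|_2\le1}\ \Big\|\|h\|_2G'-\sqrt{1-\|h\|_2^2}\,\xi/\sigma\Big\|_2+\max_{z\in\mathcal C}\ip{G+z,h},
\]
and this is at least
\[
\min\{\|G'_\perp\|_2,\sqrt n\}-\|G'_\parallel\|_2-\dist(-G,\mathcal C).
\]
We have $\E\dist(-G,\mathcal C)\le(1-\eta)\sqrt n$. By Gaussian concentration, the last display exceeds $\eta\sqrt n/2$ with probability at least $1-Ce^{-c\eta^2n}$. With a probability of the same form, the min-max on the left side of the lemma is therefore at least $\eta\sqrt n/2$.

Work on this event, and put
\[
\rho=\sqrt{\sigma^2+\|H\|_2^2},\qquad x=\|y-X\hth\|_2/\sqrt n,\qquad \pi=\lambda\big(N(\hth)-N(\ts)\big).
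\]
Evaluate the min-max at $h=H/\rho$, use $\max_{z\in\mathcal C}\ip{z,H}\le\tau(N(\hth)-N(\ts))$, and multiply by $a\sigma\rho/\sqrt n$. The result is
\begin{equation}\label{eq:gordon}
a\sigma x+\pi\ge a\eta\sigma\rho/2.
\end{equation}
Comparing $\hth$ with $\ts$ gives $x^2/2+\pi\le\sigma^2/2$. Hence
\[
0\le a\eta\sigma\rho/2\le\sigma^2/2+a\sigma x-x^2/2\le\sigma^2.
\]
This yields $\rho\le2\sigma/(a\eta)$ and $x\le3\sigma$, so that $\|XH\|_2\le4\sigma\sqrt n$. Thus $\Omega_R$ holds with anchor $\ts$ and $R=4\sigma/(a\eta)$.

Since $M\in\lambda\partial N(\hth)$, we have $N^\circ(M)\le\lambda$ and $\ip{M,H}\ge\pi$. Using \eqref{eq:gordon}, $\rho\ge\sigma$ and $a\le\eta$,
\[
\beta(\hth)=x^2+\ip{M,H}\ge x^2-a\sigma x+\frac{a\eta\sigma^2}2\ge\Big(\frac{a\eta}2-\frac{a^2}4\Big)\sigma^2\ge\frac{a\eta\sigma^2}4.
\]
Apply Lemma~\ref{lem:talagrand} to $\Psi(\ts)=\sigma^2W$, and Theorem~\ref{thm:decouple} to $\Psi(\hth)-\Psi(\ts)$. Outside an event of probability $4e^{-t^2}$,
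\[
N^\circ(\Psi(\hth))\le\frac{C\sigma^3}{(a\eta)^2}\cdot\frac{\ell_t(N^\circ)}{\sqrt n}.
\]
The theorem follows from $\beta(\hth)H=\Psi(\hth)-\sigma^2M$.\qed

\medskip
It remains to justify the statement about the nuclear norm made after Theorem~\ref{thm:norm}. If $\rank\Ts=r$ with $1\le r<\min\{d_1,d_2\}$, the form of the subdifferential gives
\[
D(\tau)=r(d-r)+r\tau^2+\E\sum_j\big(s_j(\Pi_rG)-\tau\big)_+^2.
\]
The right derivative at zero is negative. Since $\E\|G\|\le\sqrt{2d}$ and $\operatorname{Var}\|G\|\le1$, we have $D(\sqrt{2d})\le3rd+d\le4rd$. As $D(\tau)\ge r\tau^2$, the minimizer lies in $(0,2\sqrt d]$.

\section{Discussion}\label{sec:disc}

Under a Gaussian design, the matrix Lasso and rank-constrained least squares are optimal in the operator norm at the same order of sample size at which they are optimal in the Frobenius norm. For the matrix Lasso, an extra factor of $r$ is needed only if the guarantee must hold for all targets at once. Three questions lie outside our proof.

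\paragraph{Other designs:}
We use Gaussianity to rotate an arbitrary direction of the design into the noise. We do not know whether Theorem~\ref{thm:decouple} holds for matrices with independent sub-Gaussian entries, and the argument does not apply to entrywise sampling.

\paragraph{Other estimators:}
The proof compares optimal values for two different data sets, so it concerns global minimizers. It does not cover arbitrary local minimizers, or the Dantzig selector, whose constraint involves the design. Our bounds also deteriorate as $\lambda\to0$, which excludes interpolation with minimal nuclear norm.

\paragraph{Inference with non-convex penalties:}
Theorem~\ref{thm:decouple} bounds the error of the corrected estimator $\hth+(\alpha/\beta)M$ in every direction when $\beta$ is bounded away from zero. The ratio $\alpha/\beta$ depends on the unknown noise. Estimating it from the data for a general non-convex penalty would lead to confidence intervals without sample splitting.

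\end{document}
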